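\documentclass[10pt,letterpaper,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Singular moduli and the least cost of stabilizing an undirected network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large networks must often be stabilized through a few actuators. Summers and Ruths bounded the linear quadratic cost of doing so from below, but their bound counts only input energy and vanishes at the stability boundary. We determine how far it can be improved for symmetric dynamics and identity state weight. Consider all such networks with at least $\bar n$ eigenvalues of modulus at least one and with $m\le\bar n$ node actuators, and let $N=\lceil \bar n/m\rceil$. As the input weight tends to zero, the infimum of the worst-case cost over this class tends to exactly $k_{N-1}^{-2}$, where $k_d$ is the $d$th elliptic singular modulus. For unit input weight it lies between $k_{N-1}^{-2}$ and $k_N^{-2}$. In both cases it is asymptotic to $e^{\pi\sqrt N}/16$, and weighted paths achieve this. When the eigenvalues have modulus at least $\eta>1$, we find the least cost for vanishing input weight up to an absolute constant factor, and the exact exponential rate for unit input weight.
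\end{abstract}

\section{Introduction}
Networks in infrastructure and automation typically have far more states than actuators. Many of them are also reciprocal: two nodes act on each other with equal strength, so the dynamics matrix is symmetric. A designer may be able to tune the edge weights, move the actuators, or buy stronger ones. It is then useful to know what cost remains after all of these choices have been made optimally.

Most quantitative work on network controllability concerns input energy. The smallest eigenvalue of the controllability Gramian has been bounded through the number of stable modes \cite{pzb} and through eigenvalue clustering \cite{olshevsky}. For a given positive definite dynamics matrix in continuous time, the energy-optimal single actuator is known exactly \cite{chen}; see \cite{trelat} for designs of higher rank. In numerical analysis, rational approximation controls the singular values of solutions to Lyapunov equations \cite{penzl,bt} and of off-diagonal blocks of Riccati solutions \cite{massei}.

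Summers and Ruths \cite{sr} posed the corresponding question for the optimal feedback cost matrix $P$; robust versions appear in \cite{grs}. For a symmetric network with $\bar n$ eigenvalues of modulus at least $\eta>1$, $m$ node actuators, and unit input weight, they proved
\begin{equation}\label{eq:sr}
\lambda_{max}(P)\ge(1-\eta^{-2})\,\eta^{2(\bar n/m-1)} .
\end{equation}
They remarked that this omits the cost of regulating the state, and proposed looking for a bound that includes it. The best improvement we can assemble from the literature combines their reduction to a Gramian with \cite[Thm.~2.1]{bt}. It gives
\begin{equation}\label{eq:bt}
\lambda_{max}(P)\ge\tfrac14(\eta^2-1)\,e^{\gamma(N-1)},
\end{equation}
where $N=\lceil\bar n/m\rceil$ and $\gamma=\gamma(\eta)$ is the rate defined in Theorem~\ref{thm:margin}. Both bounds tend to zero as $\eta\downarrow1$. This is unavoidable for input energy alone, because modes that are barely unstable can be stabilized with very little of it. To our knowledge, no sharp bound that includes the state cost was known.

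This paper makes three contributions, all for symmetric dynamics and identity state weight. First, we show that the least cost over all networks, for vanishing input weight, equals the value of an extremal problem for Blaschke products. Second, we solve that problem in closed form at $\eta=1$. For $N=1,2,3,\dots$ the least costs are
$$1,\quad 2,\quad 3+2\sqrt2,\quad 8+4\sqrt3,\quad 17+12\sqrt2,\ \dots,$$
the inverse squares of the singular moduli. They grow like $e^{\pi\sqrt N}/16$, and the least cost for unit input weight lies between two consecutive terms. The main new step is a change of variables that exchanges the roles of the dynamics and the cost matrix. Finally, for vanishing input weight we determine the least cost within an absolute constant factor for all $N$ and all $\eta>1$. For fixed $\eta>1$ and unit input weight, we show that the rate in \eqref{eq:bt} is optimal, so that the rate in \eqref{eq:sr} is not.

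Section II states the problem and the classical facts that we use. Section III proves the bounds and constructs the networks. Section IV works through examples, and Section V concludes.

\textbf{Notation.} The eigenvalues of $P\succeq0$ are ordered as $\lambda_{max}(P)=\lambda_1(P)\ge\lambda_2(P)\ge\cdots$. Eigenvalues are counted with multiplicity. Norms are Euclidean or spectral. Scalar functions act on symmetric matrices through their eigenvalues.

\section{Preliminaries}

\subsection{The least feedback cost}
We consider a network
$$x_{t+1}=Ax_t+Bu_t,\qquad A=A^\top\in\mathbf R^{n\times n},$$
with $m$ inputs and cost $\sum_{t\ge0}(\|x_t\|^2+u_t^\top Ru_t)$, where $R\succ0$. If $(A,B)$ is not stabilizable, the worst-case cost over unit initial states is infinite. Otherwise it is $\lambda_{max}(P)$, where $P\succeq I$ is the unique positive semidefinite solution of
\begin{align}
P&=I+APA-APB(R+B^\top PB)^{-1}B^\top PA\label{eq:are}\\
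&=I+A(P^{-1}+BR^{-1}B^\top)^{-1}A.\label{eq:are2}
\end{align}
We speak of \emph{node actuators} when the columns of $B$ are distinct standard basis vectors. A \emph{weighted path} is a network whose matrix $A$ is tridiagonal with positive off-diagonal entries; its diagonal entries are unrestricted.

Fix $1\le m\le\bar n$ and $\eta\ge1$, and put $N=\lceil\bar n/m\rceil$. For $r>0$ define
$$J_r(\bar n,m,\eta)=\inf\lambda_{max}(P).$$
Here $R=rI$, and the infimum is over all symmetric $A$, of any size, with at least $\bar n$ eigenvalues of modulus at least $\eta$, and over all choices of $m$ node actuators. Since $P$ is nondecreasing in $R$, we may also define $J_0=\lim_{r\downarrow0}J_r$.

We will use three elementary operations.

\emph{Projection.} Let the columns of $E$ be orthonormal eigenvectors of $A$. Then $E^\top x_t$ follows the system $(E^\top AE,E^\top B)$ and has norm at most $\|x_t\|$. The cost matrix $P_E$ of that system therefore satisfies $P_E\preceq E^\top PE$. By interlacing, $\lambda_j(P_E)\le\lambda_j(P)$.

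\emph{Perturbation.} If $A_\epsilon\to A$, the optimal gain for $A$ eventually stabilizes $A_\epsilon$, and its cost converges. Hence $P_\epsilon\preceq P+o(1)I$.

\emph{Tridiagonalization.} If $B$ is a single unit vector, an orthogonal change of coordinates makes $B=e_1$ and makes $A$ tridiagonal with nonnegative off-diagonal entries. If the pair is stabilizable and $A$ has no eigenvalue in $(-1,1)$, then the pair is controllable and the result is a weighted path.

\subsection{Elliptic moduli and Blaschke products}
Let $K(k)$ be the complete elliptic integral of the first kind and let $k'=\sqrt{1-k^2}$. The Gr\"otzsch function $\mu(k)=\frac\pi2K(k')/K(k)$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. For $0<k<1$ it satisfies \cite[Ch.~5]{avv}
\begin{equation}\label{eq:landen}
\begin{gathered}
\mu(k)\mu(k')=\frac{\pi^2}4,\qquad
\mu\Big(\frac{2\sqrt k}{1+k}\Big)=\frac{\mu(k)}2,\\
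\mu\Big(\frac{1-k}{1+k}\Big)=2\mu(k'),
\end{gathered}
\end{equation}
\begin{equation}\label{eq:mubounds}
\log(1/k)<\mu(k)<\log(4/k),
\end{equation}
and $\mu(k)-\log(4/k)\to0$ as $k\to0$.

For an integer $d\ge0$, the \emph{singular modulus} $k_d$ is defined by $\mu(k_d)=\frac\pi2\sqrt d$. These numbers are algebraic and have been extensively tabulated \cite{borwein}. By the preceding facts,
\begin{equation}\label{eq:kd}
\tfrac1{16}e^{\pi\sqrt d}\le k_d^{-2}\le e^{\pi\sqrt d},\qquad k_d^{-2}\sim\tfrac1{16}e^{\pi\sqrt d}.
\end{equation}

Let $\mathcal F_d$ be the set of Blaschke products
$$\beta(z)=\pm\prod_{j=1}^s\frac{z-\alpha_j}{1-\bar\alpha_jz},\qquad 0\le s\le d,\quad|\alpha_j|<1,$$
whose nonreal zeros come in conjugate pairs. For $0<a<1$ put
$$Z_d(a)=\min_{\beta\in\mathcal F_d}\ \max_{-a\le z\le a}\beta(z)^2 .$$
Zolotarev's theorem states that
\begin{equation}\label{eq:zol}
\mu(Z_d(a))=d\,\mu(a^2).
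\end{equation}
This is \cite[eq.~(3.5) and Thm.~3.3]{bt}, moved from a half-plane to the disk by a M\"obius map.

We also need the Green equilibrium measure of $[-a,a]$ in the unit disk \cite[Sec.~II.5]{st}. It is the distribution of $z=a\,\mathrm{sn}(u,a^2)$ for $u$ uniform over a real period, and its potential is at most $\mu(a^2)/2$. Writing $\mathbf E$ for the average over $u$, this means that
\begin{equation}\label{eq:green}
\mathbf E\log\Big|\frac{1-\bar\alpha z}{z-\alpha}\Big|\le\frac{\mu(a^2)}2\qquad\text{for all }|\alpha|<1.
\end{equation}

\section{Sharp bounds on the feedback cost}
We first reduce the network problem to a scalar extremal problem. We then solve the scalar problem exactly at the stability boundary, and finally estimate it for every instability margin.

\subsection{Reduction to an extremal problem}
Call two real symmetric matrices $(M,Y)$ an \emph{$m$-pair} if $\|M\|<1$ and $Y-MYM$ is positive semidefinite of rank at most $m$. Replacing $Y$ by $g(M)Yg(M)$, for a real function $g$, preserves this property.

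We need three lemmas. The first is the standard displacement rank argument; compare \cite{penzl,bt}.

\begin{lemma}\label{lem:rank}
If $(M,Y)$ is an $m$-pair and $\beta\in\mathcal F_d$, then $Y-\beta(M)Y\beta(M)$ is positive semidefinite of rank at most $dm$.
\end{lemma}
\begin{proof}
Let $f(z)=(z-\alpha)/(1-\bar\alpha z)$ and $G=(I-\bar\alpha M)^{-1}$. Expanding gives
$$Y-f(M)Yf(M)^*=(1-|\alpha|^2)\,G(Y-MYM)G^*.$$
Telescoping over the factors of $\beta$ yields a sum of at most $d$ positive semidefinite matrices, each of rank at most $m$.
\end{proof}

The second lemma combines Chebyshev's alternation argument with Bauer's method of optimal diagonal scaling \cite{bauer}. The sign pattern in its proof was used for actuator design in \cite{chen}.

\begin{lemma}\label{lem:exist}
Let $0<a<1$, and let $w\ge0$ be continuous on $[-a,a]$ with finitely many zeros. Put
$$\delta=\inf_{\beta\in\mathcal F_d}\ \max_{[-a,a]}w|\beta| .$$
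There is a $1$-pair $(M,Y)$ of size $d+1$ with $M$ diagonal, $\|M\|\le a$, and $0\prec\delta^2I\preceq Y\preceq w(M)^2$.
\end{lemma}
\begin{proof}
A Blaschke factor whose zero converges to a point of the unit circle converges uniformly on $[-a,a]$ to a unimodular constant. Hence the infimum is attained by some $\beta$, and $\delta>0$. The degree of $\beta$ is $d$, since otherwise $z\beta$ would be better. Changing its sign if necessary, write $\beta=h/\tilde h$. Here $h$ is a real polynomial of degree $d$ with its zeros in the open disk, and $\tilde g(z)$ denotes $z^dg(1/z)$.

We claim that $w\beta$ takes the values $\pm\delta$ with alternating signs at $d+1$ points. Suppose that the longest alternation has $s+1\le d$ points. Then we can choose $t_1,\dots,t_s\in(-a,a)$ and a sign so that
$$p(z)=\pm(1-z^2)(1+z^2)^{d-1-s}\prod_{j=1}^s(z-t_j)(1-t_jz)$$
satisfies $p\beta<0$ wherever $w|\beta|=\delta$. The polynomials of degree at most $2d$ with $z^{2d}p(1/z)=-p(z)$ form a space of dimension $d$, and it contains our $p$. The linear map $g\mapsto g\tilde h-\tilde gh$ sends real polynomials of degree at most $d$ into this space. Its kernel is spanned by $h$, because $h$ and $\tilde h$ are coprime, so it is onto. Take $g$ with image $p$. For small $\epsilon>0$,
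$$\frac{h+\epsilon g}{\tilde h+\epsilon\tilde g}=\beta+\epsilon\frac p{\tilde h^2}+O(\epsilon^2)$$
lies in $\mathcal F_d$ and has weighted maximum below $\delta$. This contradiction proves the claim.

Let $z_0<\dots<z_d$ be the alternation points. Put $M=\mathrm{diag}(z_i)$, $D=\beta(M)$, and $C=[1/(1-z_iz_j)]$. The matrix $C$ is a positive diagonal scaling of the Cauchy matrix $[1/(x_i+x_j)]$ with $x_i=(1+z_i)/(1-z_i)$, so all its minors are positive. Thus $C\succ0$, and $(C^{-1})_{ij}$ has sign $(-1)^{i+j}$. It follows that $H=DC^{-1}D$ has positive entries.

Since $(M,C)$ is a $1$-pair, Lemma~\ref{lem:rank} gives $DCD\preceq C$. The matrix $CH$ is similar to $DCDC^{-1}$, so its eigenvalues lie in $(0,1]$. By Perron's theorem, $CHu=\tau u$ for some positive vector $u$ and some $\tau\le1$. Put $v=Hu$, so that $Cv=\tau u$, and put $\Delta=\mathrm{diag}(u_i/v_i)$.

Any symmetric $T$ with nonnegative entries satisfies $T\preceq\mathrm{diag}((Ty)_i/y_i)$ for every positive vector $y$, because $2\xi_i\xi_j\le\xi_i^2y_j/y_i+\xi_j^2y_i/y_j$. Applying this to $(C,v)$ and $(H,u)$ gives $C\preceq\Delta$ and $H\preceq\Delta^{-1}$. The latter is equivalent to $C\succeq D\Delta D$. Since $w(M)^2D^2=\delta^2I$, the matrix $Y=w(M)\Delta^{-1/2}C\Delta^{-1/2}w(M)$ has the required properties.
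\end{proof}

The state cost enters through a shift. The \emph{cost matrix} of a pair $(M,Y)$ is
$$P=Y-M^2(I-M^2)^{-1}.$$
It satisfies
\begin{equation}\label{eq:shift}
Y-MYM=P-M(P-I)M .
\end{equation}
For $\eta>1$ define
\begin{equation}\label{eq:Gamma}
\Gamma_d(\eta)=\sup_{\beta\in\mathcal F_d}\ \min_{-1/\eta\le z\le1/\eta}\frac{\beta(z)^{-2}-z^2}{1-z^2},
\end{equation}
where the quotient is $+\infty$ at the zeros of $\beta$. This number is finite because $Z_d(1/\eta)>0$. It is nondecreasing in $d$ and in $\eta$, and $\Gamma_0=1$. We set $\Gamma_d(1)=\lim_{\eta\downarrow1}\Gamma_d(\eta)$.

\begin{lemma}\label{lem:pairs}
Let $\eta>1$, and consider pairs with $\|M\|\le1/\eta$.

(i) Every $m$-pair of size $n>dm$ with $P\succeq I$ satisfies $\lambda_{n-dm}(P)\ge\Gamma_d(\eta)$.

(ii) Some $1$-pair of size $d+1$ satisfies $I\preceq P\preceq\Gamma_d(\eta)I$.

(iii) Some $1$-pair of size $d+1$ has $M$ invertible and satisfies $I+M^{-2}\preceq P\preceq\Gamma_{d+1}(\eta)I$.
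\end{lemma}
\begin{proof}
Put $w_J(z)=(J(1-z^2)+z^2)^{1/2}$. The quotient in \eqref{eq:Gamma} is at most $J$ exactly when $w_J(z)|\beta(z)|\ge1$. Moreover, $P\succeq I$ means $Y\succeq(I-M^2)^{-1}$, and $P\preceq JI$ means $Y\preceq w_J(M)^2(I-M^2)^{-1}$.

(i) Let $J=\lambda_{n-dm}(P)$ and $\beta\in\mathcal F_d$. By Lemma~\ref{lem:rank}, the kernel of $Y-\beta(M)Y\beta(M)$ has dimension at least $n-dm$. It therefore contains $v\ne0$ such that $y=\beta(M)v$ is orthogonal to the first $n-dm-1$ eigenvectors of $P$. Then $y^\top Py\le J\|y\|^2$, and
$$\begin{aligned}
v^\top(I-M^2)^{-1}v&\le v^\top Yv=y^\top Yy\\
&\le v^\top\beta(M)^2w_J(M)^2(I-M^2)^{-1}v .
\end{aligned}$$
Hence $w_J|\beta|\ge1$ at some eigenvalue of $M$. As $\beta$ was arbitrary, $\Gamma_d(\eta)\le J$.

(ii) Apply Lemma~\ref{lem:exist} with $a=1/\eta$ and $w=w_J$, where $J=\Gamma_d(\eta)$. Then $\delta\ge1$. Multiply the resulting $Y$ on both sides by $(I-M^2)^{-1/2}$.

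(iii) Take $J=\Gamma_{d+1}(\eta)$ and $w=|z|w_J$. Again $\delta\ge1$, because $z\beta\in\mathcal F_{d+1}$ whenever $\beta\in\mathcal F_d$. Lemma~\ref{lem:exist} gives $w(M)\succ0$, so $M$ is invertible. Multiply $Y$ on both sides by $(M^2(I-M^2))^{-1/2}$. The lower bound follows from
$$\frac1{z^2(1-z^2)}-\frac{z^2}{1-z^2}=1+z^{-2},$$
and the upper bound follows as in (ii).
\end{proof}

\begin{theorem}\label{thm:dual}
Let $\eta\ge1$, $1\le m\le\bar n$, and $N=\lceil\bar n/m\rceil$.

(a) Suppose that $A$ is symmetric and has at least $\bar n$ eigenvalues of modulus at least $\eta$. For every $B\in\mathbf R^{n\times m}$ with $(A,B)$ stabilizable and every $R\succ0$, the solution of \eqref{eq:are} satisfies
$$\lambda_{\bar n-dm}(P)\ge\Gamma_d(\eta),\qquad d=0,\dots,N-1.$$

(b) The least costs satisfy
$$\Gamma_{N-1}(\eta)=J_0(\bar n,m,\eta)\le J_1(\bar n,m,\eta)\le\Gamma_N(\eta).$$
This remains true if the infima are restricted to weighted paths on $\bar n$ nodes.
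\end{theorem}
\begin{proof}
(a) Suppose first that $\eta>1$. By projection we may assume that $n=\bar n$, so that $M=A^{-1}$ has norm at most $1/\eta$. Equation \eqref{eq:are} gives
$$P-M(P-I)M=PB(R+B^\top PB)^{-1}B^\top P .$$
By \eqref{eq:shift}, $P$ is the cost matrix of an $m$-pair, and Lemma~\ref{lem:pairs}(i) applies. For $\eta=1$, apply this result to $(1+\epsilon)A$ and use perturbation.

(b) Part (a) gives $J_0\ge\Gamma_{N-1}(\eta)$. For the upper bounds we may assume $\eta>1$, since the case $\eta=1$ follows by letting $\eta\downarrow1$.

We first turn pairs into networks. Consider a $1$-pair with $M$ invertible and $P\succ I$, and write $Y-MYM=cc^\top$. Since $Y=\sum_{t\ge0}M^tcc^\top M^t$ is nonzero, $c\ne0$. Put $A=M^{-1}$. By \eqref{eq:shift}, $P-cc^\top=M(P-I)M\succ0$. The Sherman--Morrison formula then gives a vector $b\ne0$ with
\begin{equation}\label{eq:b}
A(P-I)^{-1}A=P^{-1}+bb^\top .
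\end{equation}
This is \eqref{eq:are2} with $B=b/\|b\|$ and $R=r=\|b\|^{-2}$. Tridiagonalization produces a weighted path, actuated at one end, whose cost is at most $\lambda_{max}(P)$ for every input weight up to $r$.

For the pair in Lemma~\ref{lem:pairs}(iii) we have $P-I\succeq A^2$. Then \eqref{eq:b} forces $\|b\|<1$, so $r>1$. We obtain a path on $d+1$ nodes with cost at most $\Gamma_{d+1}(\eta)$ at unit input weight.

The pair in Lemma~\ref{lem:pairs}(ii) needs a small adjustment. Replace $Y$ by $(1+\epsilon)Y$, so that $P\succ I$. Then, keeping $c$ fixed, move any zero eigenvalue of $M$ slightly; $Y$ and $P$ change continuously. We obtain paths on $d+1$ nodes whose cost, at small input weight, exceeds $\Gamma_d(\eta)$ by arbitrarily little.

For $m$ actuators, split $\bar n$ into $m$ positive parts of size at most $N$, and take the disjoint union of the corresponding paths. To obtain a single path, multiply $A$ by $1+\epsilon$ and join the pieces by edges so light that all eigenvalues keep modulus at least $\eta$. By perturbation, the increase in cost is arbitrarily small.
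\end{proof}

\textbf{Discussion.} The lower bound does not involve $B$ or $R$, so stronger or more widely spread actuators cannot overcome it. For a state weight $Q\succeq qI$ with $q>0$, it holds with $q\Gamma_d$ in place of $\Gamma_d$. It also bounds the average cost: if $\bar n=Nm$, then $\mathbf{tr}(P)\ge m\sum_{d<N}\Gamma_d(\eta)$. Part (b) says that charging for input energy at unit weight costs no more than adding one unstable mode per actuator.

\subsection{The exact bound at the stability boundary}
At $\eta=1$ the eigenvalues of $M$ may approach $\pm1$, where $Z_d$ tends to one and \eqref{eq:zol} gives no direct information. The next lemma removes this difficulty. It converts a bound on the cost matrix into a spectral gap for a different pair.

\begin{lemma}\label{lem:exchange}
Let $0<\ell<1$, and put
$$J=\frac{(1+\ell)^2}{4\ell},\qquad a=\frac{1-\sqrt\ell}{1+\sqrt\ell}.$$
For each matrix size and each $m$, the following are equivalent.

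(i) Some $m$-pair $(M,Y)$ has cost matrix $I\preceq P\preceq JI$.

(ii) Some $m$-pair $(W,V)$ has $\|W\|\le a$ and $\ell I\prec V\prec I$.
\end{lemma}
\begin{proof}
The Cayley transform $X=(I+M)(I-M)^{-1}$ is a bijection from symmetric matrices with $\|M\|<1$ onto positive definite matrices, and
\begin{equation}\label{eq:cayley}
(X+I)(Y-MYM)(X+I)=2(XY+YX).
\end{equation}
For $x=(1+z)/(1-z)$ we have $z^2/(1-z^2)=(x-1)^2/(4x)$. Since $4J-2=\ell+\ell^{-1}$, the bounds in (i) read $f_0(X)\preceq Y\preceq f_1(X)$, where
$$f_0(x)=\frac{(x+1)^2}{4x},\qquad f_1(x)=\frac{(x+\ell)(x+\ell^{-1})}{4x}.$$
Define
$$g(x)=\frac{(x+1)(x+\ell^{-1})}{4x},\qquad\phi(x)=\frac{x+\ell}{x+1}.$$
Then $f_0(x)/g(x)=\phi(\ell x)$ and $f_1(x)/g(x)=\phi(x)$. Put $V=g(X)^{-1/2}Yg(X)^{-1/2}$. The matrix $XV+VX$ is congruent to $XY+YX$, and the bounds become
\begin{equation}\label{eq:phi}
\phi(\ell X)\preceq V\preceq\phi(X).
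\end{equation}

Now $\phi(\Xi)=I-(1-\ell)(\Xi+I)^{-1}$. Because inversion reverses the semidefinite order, $\phi$ is an order isomorphism from $\{\Xi\succ0\}$ onto $\{\ell I\prec V\prec I\}$. Thus \eqref{eq:phi} holds if and only if $\ell I\prec V\prec I$ and $\Xi=\phi^{-1}(V)$ satisfies $\ell X\preceq\Xi\preceq X$. In terms of
$$U=\sqrt\ell\;\Xi^{-1/2}X\,\Xi^{-1/2},$$
the last condition is $\ell^{1/2}I\preceq U\preceq\ell^{-1/2}I$. Since $\Xi$ commutes with $V$,
$$UV+VU=\sqrt\ell\;\Xi^{-1/2}(XV+VX)\,\Xi^{-1/2}.$$
Finally put $W=(U-I)(U+I)^{-1}$. The bounds on $U$ are equivalent to $\|W\|\le a$. By \eqref{eq:cayley}, applied to both pairs, $V-WVW$ is congruent to $Y-MYM$. Hence (i) implies (ii).

Conversely, given $(W,V)$ as in (ii), the same formulas determine $U$, $\Xi$, $X$, $M$, and $Y$ in turn, and every step above is an equivalence.
\end{proof}

\begin{theorem}\label{thm:exact}
For every $d\ge0$ we have $\Gamma_d(1)=k_d^{-2}$. Consequently, for $1\le m\le\bar n$ and $N=\lceil\bar n/m\rceil$,
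$$k_{N-1}^{-2}=J_0(\bar n,m,1)\le J_1(\bar n,m,1)\le k_N^{-2},$$
and both least costs equal $(1+o(1))\,e^{\pi\sqrt N}/16$ as $N\to\infty$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:exchange} to $1$-pairs of size $d+1$. As $\ell$ ranges over $(0,1)$, the number $J$ ranges over $(1,\infty)$. By Lemma~\ref{lem:pairs}, statement (i) holds when $J>\Gamma_d(1)$ and fails when $J<\Gamma_d(1)$.

We claim that statement (ii) holds if and only if $Z_d(a)>\ell$. Suppose that it holds, and let $\beta$ attain $Z_d(a)$. Lemma~\ref{lem:rank} gives a unit vector $v$ with
$$\ell<v^\top Vv=v^\top\beta(W)V\beta(W)v\le Z_d(a).$$
Conversely, Lemma~\ref{lem:exist} with $w=1$ gives a $1$-pair $(W,V)$ with $\|W\|\le a$ and $Z_d(a)I\preceq V\preceq I$. If $Z_d(a)>\ell$, multiplying $V$ by a number slightly below one gives (ii).

Since $2a/(1+a^2)=(1-\ell)/(1+\ell)$, the identities \eqref{eq:landen} give
$$\mu(a^2)=2\mu\Big(\frac{1-\ell}{1+\ell}\Big)=\frac{\pi^2}{\mu(\ell)}.$$
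By \eqref{eq:zol}, the inequality $Z_d(a)>\ell$ is therefore equivalent to $d\pi^2/\mu(\ell)<\mu(\ell)$, that is, to $\mu(\ell)>\pi\sqrt d$. Also $J^{-1/2}=2\sqrt\ell/(1+\ell)$, so $\mu(J^{-1/2})=\mu(\ell)/2$. Hence (ii) holds if and only if $J>k_d^{-2}$.

This proves that $\Gamma_d(1)=k_d^{-2}$. The remaining statements follow from Theorem~\ref{thm:dual} and \eqref{eq:kd}.
\end{proof}

\textbf{Discussion.} Root-exponential rates are familiar from the rational approximation of $|x|$ \cite{newman} and from estimates for weighted Blaschke products \cite{ganelius}. What is special here is that the weight produced by the Riccati equation admits an exact solution in every degree.

The theorem also sharpens the observation in \cite{sr} that bounded cost requires a number of actuators proportional to the number of unstable modes. In a symmetric network with $\bar n$ eigenvalues of modulus at least one, a worst-case cost of at most $J$ requires
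$$m\ge\frac{\bar n}{1+\pi^{-2}\log^2(16J)} .$$
No instability margin is needed, and the constant $\pi^{-2}$ cannot be reduced.

We end this subsection with two corollaries. The networks constructed above may have heavy edges. The first corollary shows that bounding the weights changes the least cost by only a constant factor.

\begin{corollary}
For every $\rho>1$ there is a constant $C_\rho$ with the following property. For every $N$, some weighted path on $N$ nodes, actuated at one end, has all its eigenvalue moduli in $(1,\rho)$ and satisfies $\lambda_{max}(P)\le C_\rho e^{\pi\sqrt N}$ at unit input weight.
\end{corollary}
\begin{proof}
Use the construction in Theorem~\ref{thm:dual} with $\eta$ close to one. By Theorem~\ref{thm:exact} and \eqref{eq:kd}, for every $n$ it gives an $n$-node network with one actuator, eigenvalue moduli above one, and cost at most $2e^{\pi\sqrt n}$.

Suppose that $s\ge1$ of the moduli are at least $\rho$. Taking $\beta=z^{s-1}$ in \eqref{eq:Gamma} and applying Theorem~\ref{thm:dual}(a) gives $\rho^{2(s-1)}\le2e^{\pi\sqrt n}$. Thus $s\le\kappa\sqrt n$, where $\kappa$ depends only on $\rho$.

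Choose $n=\lceil(\sqrt N+\kappa)^2\rceil$. At least $N$ moduli are then below $\rho$, and we project onto $N$ corresponding eigenvectors. The projected input vector is nonzero and has norm at most one, so normalizing it does not increase the cost. Tridiagonalization completes the proof, with $C_\rho=2e^{\pi(\kappa+1)}$.
\end{proof}

The second corollary extends the lower bound to slow stable modes.

\begin{corollary}
Let $0<\theta<1$. Suppose that $A$ is symmetric with at least $\bar n$ eigenvalues of modulus at least $\theta$, and that $(A,B)$ is stabilizable with $m\le\bar n$ inputs. Then, for every $R\succ0$,
$$\lambda_{max}(P)\ge\frac1{1-\theta^2+\theta^2k_{N-1}^2}.$$
\end{corollary}
\begin{proof}
Put $J=\lambda_{max}(P)$ and $s=1-(1-\theta^2)J$. If $s\le0$, the claim is immediate. Otherwise let $L$ be the optimal gain and let $F=A+BL$. From $P=I+L^\top RL+F^\top PF$ we get
$$\theta^2P-F^\top PF\succeq sI+L^\top RL .$$
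Hence $\theta^2P/s$ bounds the cost of the gain $L$ for the system $(A/\theta,B/\theta)$ with input weight $R/s$. Theorems~\ref{thm:dual} and~\ref{thm:exact} give $\theta^2J/s\ge k_{N-1}^{-2}$, which rearranges to the claim.
\end{proof}

\subsection{The bound for an arbitrary instability margin}
We now describe the passage from root-exponential to exponential growth.

\begin{theorem}\label{thm:margin}
Let $\eta>1$ and $\gamma=\mu(\eta^{-2})$. For integers $d\ge0$ put
$$\Phi_d=\begin{cases}\pi\sqrt d,&d\le\pi^2/(4\gamma^2),\\ \gamma d+\pi^2/(4\gamma),&d>\pi^2/(4\gamma^2).\end{cases}$$
Then $e^{\Phi_d}/141\le\Gamma_d(\eta)\le e^{\Phi_d}$. Consequently, the least costs at $(\bar n,m,\eta)$ satisfy
$$\tfrac1{141}e^{\Phi_{N-1}}\le J_0\le e^{\Phi_{N-1}},\qquad J_0\le J_1\le e^{\Phi_N}.$$
\end{theorem}
\begin{proof}
Put $\sigma=\pi/(2\gamma)$. For the lower bound, let $s\in\{0,\dots,d\}$, $\beta_1\in\mathcal F_s$, and $\beta_2\in\mathcal F_{d-s}$. On $(-1,1)$ we have $|\beta_2|\le1$, so
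$$(\beta_1\beta_2)^{-2}-z^2\ge\beta_2^{-2}(\beta_1^{-2}-z^2).$$
Optimizing both factors, and using Theorem~\ref{thm:exact} and \eqref{eq:mubounds}--\eqref{eq:zol}, gives
$$\Gamma_d(\eta)\ge\frac{\Gamma_s(1)}{Z_{d-s}(1/\eta)}\ge\frac1{64}\,e^{\pi\sqrt s+\gamma(d-s)} .$$
If $d\le\sigma^2$, take $s=d$. Otherwise the exponent equals $\Phi_d-\gamma(\sqrt s-\sigma)^2$, and we choose $s$ with $\sqrt s$ closest to $\sigma$. Then $|\sqrt s-\sigma|\le\min\{\sigma,\frac12\}$, so the loss in the exponent is at most $\gamma\sigma/2=\pi/4$. Since $64e^{\pi/4}<141$, the lower bound follows.

For the upper bound, let $k=\eta^{-2}$ and $z(u)=\sqrt k\,\mathrm{sn}(u,k)$. By \eqref{eq:green}, $\mathbf E\log\beta(z)^{-2}\le\gamma d$ for every $\beta\in\mathcal F_d$. A minimum is at most an average, so
$$\log\Gamma_d(\eta)\le\gamma d-\mathbf E\log(1-z^2).$$
Write $t=\mathrm{sn}^2(u,k)$ and $K=K(k)$. The quarter-period formula $\mathrm{sn}^2(u+K,k)=(1-t)/(1-k^2t)$ gives
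$$\begin{aligned}
(1-z(u)^2)(1-z(u+K)^2)&=(1-k)\frac{1-k^2t^2}{1-k^2t}\\&\ge1-k .
\end{aligned}$$
Averaging the logarithm, and then using \eqref{eq:mubounds} and \eqref{eq:landen}, we find
$$-\mathbf E\log(1-z^2)\le\frac12\log\frac1{1-k}\le\frac12\mu\Big(\frac{1-k}{1+k}\Big)=\frac{\pi^2}{4\gamma}.$$
Thus $\log\Gamma_d(\eta)\le\gamma d+\pi^2/(4\gamma)$ for all $d$ and all $\eta>1$. This settles the case $d>\sigma^2$. If $1\le d\le\sigma^2$, increase $\eta$ until $\gamma=\pi/(2\sqrt d)$. This does not decrease $\Gamma_d$, and the bound becomes $\pi\sqrt d$. The case $d=0$ is trivial, and the statements about $J_0$ and $J_1$ follow from Theorem~\ref{thm:dual}.
\end{proof}

\textbf{Discussion.} For fixed $\eta>1$, both least costs are of order $e^{\gamma N}$. By \eqref{eq:mubounds}, $\gamma$ always exceeds the rate $2\log\eta$ in \eqref{eq:sr}. The difference matters most for weak instabilities. As $\eta\downarrow1$,
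$$\gamma\sim\frac{\pi^2}{2\log\frac1{\eta-1}},\qquad\text{whereas}\qquad2\log\eta\sim2(\eta-1).$$

\section{Examples}
We illustrate the results with examples that can be checked by hand. Table~\ref{tab:values} lists the least cost at the stability boundary, using classical values of the singular moduli \cite{borwein}. Neither \eqref{eq:sr} nor \eqref{eq:bt} gives any information in this setting.

\begin{table}[h]
\centering
\caption{Least cost at $\eta=1$ for vanishing input weight}\label{tab:values}
\begin{tabular}{ccc}
\hline
$N$&$J_0=k_{N-1}^{-2}$&approximate value\\
\hline
2&$2$&$2$\\
3&$3+2\sqrt2$&$5.83$\\
4&$8+4\sqrt3$&$14.93$\\
5&$17+12\sqrt2$&$33.97$\\
8&$128+48\sqrt7$&$255.0$\\
100&$k_{99}^{-2}$&$2.35\times10^{12}$\\
\hline
\end{tabular}
\end{table}

We first exhibit a network that attains the value for $N=4$. Let
$$A=\begin{bmatrix}0&\Sigma\\\Sigma&0\end{bmatrix},\qquad\Sigma=\mathrm{diag}\Big(1,\sqrt{2+\sqrt3}\Big).$$
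Let $f$ be the positive vector with $f_1^2=3+3\sqrt3$ and $f_2^2=2-\sqrt3$. Let a single input act on the first two coordinates, in the direction orthogonal to $f$. With zero input weight, \eqref{eq:are} for $P=\mathrm{diag}(P_1,P_2)$ becomes
$$P_1=I+\Sigma P_2\Sigma,\qquad P_2=I+\frac{\Sigma ff^\top\Sigma}{f^\top P_1^{-1}f}.$$
These equations are solved by $P_2=I+\Sigma ff^\top\Sigma$ and
$$P_1=\begin{bmatrix}5+3\sqrt3&\sqrt{15+9\sqrt3}\\\sqrt{15+9\sqrt3}&5+2\sqrt3\end{bmatrix},$$
for which $f^\top P_1^{-1}f=1$. The eigenvalues of $P$ are $1$, $2+\sqrt3$, $5+3\sqrt3$, and $8+4\sqrt3=k_3^{-2}$. After tridiagonalization this is a path with zero diagonal, actuated at its first node, with edge weights approximately $1.909$, $0.251$, and $1.012$.

Next consider a weak instability, with $\eta=1.005$, $\bar n=100$, one actuator, and unit input weight. Here $\gamma\approx0.738$. Asymptotically, the least cost grows by a factor of about $2.09$ per mode, while \eqref{eq:sr} grows by about $1.01$. The right side of \eqref{eq:sr} is about $0.027$, and that of \eqref{eq:bt} is about $1.3\times10^{29}$. Theorem~\ref{thm:margin} places the least cost between $10^{31}$ and $4\times10^{33}$.

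Finally, symmetry cannot be weakened to normality. Let $A$ be $\eta$ times the cyclic shift on $N$ nodes, and actuate the first node. The feedback that cancels the signal arriving at that node brings the state to zero in $N$ steps. At unit input weight its worst-case cost is $\sum_{j=0}^N\eta^{2j}$. For $\eta>1$ this is within a factor $\eta^6/(\eta^2-1)^2$ of \eqref{eq:sr}, which \cite{sr} also establishes for normal matrices. The rate in \eqref{eq:sr} is therefore optimal for that larger class. At $\eta=1$ and $N=100$, the directed cycle costs at most $101$. Every undirected network with one actuator and $100$ eigenvalues of modulus at least one costs more than $2\times10^{12}$.

\section{Conclusions}
We have determined how far the lower bound of Summers and Ruths can be raised for symmetric networks with identity state weight. At the stability boundary, the state cost alone forces growth like $e^{\pi\sqrt N}/16$, and the least cost for vanishing input weight is the inverse square of a singular modulus. For unit input weight we have the sharp asymptotics at the boundary, but the exact value at finite $N$ remains open. Other open directions are the sharp bound for the average cost and bounds for networks that are only approximately symmetric.

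\end{document}
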